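# A Short Proof of the Risk Bound for $\ell_1$ Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barron and Luo bounded the risk of $\ell_1$ penalized least squares for fixed design, a finite dictionary and Gaussian errors of known variance, when the penalty multiplier is at least an explicit critical value. We prove their theorem, under the same hypotheses, from one observation: if a term enters the optimal fit, then shifting the data a fixed distance against that term lowers the optimal criterion by at least a fixed amount. No cover, random approximation or concentration inequality is needed. The argument also gives their bound for log-densities with a bounded dictionary, and their bound for unknown variance when the candidate variances are at least one. Without a restriction on the variances, that last bound is false.

## I. INTRODUCTION

A recurring conclusion in the study of the minimum description length principle is that a criterion which compresses the data also estimates well. Barron and Cover [1] and Li [9] showed this for countable families. Barron and Luo [3], continuing work with Huang and Li [2], showed it for least squares with an $\ell_1$ penalty. Our purpose is to give a short, self-contained proof of this regression result, their Theorem 3.1.

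We observe $Y_i=f^*(x_i)+\varepsilon_i$ at fixed points $x_1,\dots,x_n$, where $f^*$ is arbitrary and the errors are independent $N(0,\sigma^2)$. Functions are identified with their vectors of values at these points. We write $|\cdot|$ for the Euclidean norm and $\|f\|_{\underline x}^2=|f|^2/n$. Given a dictionary $\mathcal H$ of at most $p$ terms, put
$$f_\theta=\sum_h\theta_hh,\qquad \|\theta\|_1=\sum_h|\theta_h|\,\|h\|_{\underline x}.$$
In [3], $p$ denotes first the size of $\mathcal H$ and later that of $\mathcal H\cup-\mathcal H\cup\{0\}$. Our statements cover both readings. The estimator is $\hat f=f_{\hat\theta}$, where $\hat\theta$ is any measurable minimizer of
$$\|Y-f_\theta\|_{\underline x}^2+2\sigma\frac{\lambda_n}{n}\|\theta\|_1. \tag{1}$$
The theorem of Barron and Luo is that, for $\lambda_n\ge\sqrt{2n\log 2p}$,
$$E\|\hat f-f^*\|_{\underline x}^2\le 2\inf_\theta\Big\{\|f_\theta-f^*\|_{\underline x}^2+2\sigma\frac{\lambda_n}{n}\|\theta\|_1\Big\}+\frac{8\sigma^2\log 2p}{n}. \tag{2}$$

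Their proof starts from the risk bound for countable families and extends it to families with a suitable cover. It then constructs a cover and a code for it, finds a representer of each $f_\theta$ by random sampling in the manner of Maurey [12], and optimizes a grid spacing. Chatterjee and Barron [5] use a version of this scheme with random rounding to a lattice.

Bounds in expectation have also been obtained from Gaussian concentration. Massart and Meynet [10] get one of the form (2), with a larger multiplier and an unspecified constant, from a general model selection theorem. Bellec and Tsybakov [4] convert bounds on the median error of convex penalized least squares into bounds in expectation. They use the Lipschitz property of the fit and the isoperimetric form of Gaussian concentration.

We work instead with the integral over the data of the maximized penalized likelihood. This is Shtarkov's integral [13], in the penalized form treated by Grünwald [6]. That such integrals control risk is known from Grünwald and Mehta [7], and the Jensen step involved is that of [9] and [2]. The few lines needed are proved below.

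The difficulty is to bound the integral for an arbitrary dictionary. The closest direct bound we know is that of Miyaguchi and Yamanishi [11], obtained by constructing a prior. It has a product form like ours, but its exponent is divided by the largest eigenvalue of the normalized Gram matrix, which can be as large as $p$. Our contribution is the recursion (3), which bounds the integral whatever the correlations among the terms.

Section II contains the whole proof of (2). Sections III and IV apply the same idea to the other two $\ell_1$ risk theorems of [3].

## II. Validity of the $\ell_1$ penalty with known variance

Dividing $Y$, $f^*$ and $\theta$ by $\sigma$, we may take $\sigma=1$. Then $\hat\theta$ attains $J(Y)$, where
$$J(y)=\min_\theta\Big\{\tfrac12|y-f_\theta|^2+\lambda_n\|\theta\|_1\Big\}.$$
We first bound the integral
$$S=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-J(y)}\,dy.$$

Discard terms that vanish on the design, and list the unit vectors $\pm h/|h|$ as $g_1,\dots,g_m$, with $m\le2p$. Set $\lambda=\lambda_n/\sqrt n$ and $\rho=e^{-\lambda^2/2}$. Admit these vectors one at a time, defining
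$$J_k(y)=\min_{\beta_1,\dots,\beta_k\ge0}\Big\{\tfrac12|r|^2+\lambda\sum_{j\le k}\beta_j\Big\},\qquad r=y-\sum_{j\le k}\beta_jg_j .$$
Let $S_k$ be the integral $S$ with $J_k$ in place of $J$. Then $S_0=1$ and $S_m=S$. Each $S_k$ is finite, because $\frac12|r|^2\ge\lambda|r|-\frac12\lambda^2$ and $|r|+\sum\beta_j\ge|y|$ give $J_k(y)\ge\lambda|y|-\frac12\lambda^2$.

Fix $y$ and a minimizer $\beta$ for $J_k(y)$. If $\beta_k=0$, then $J_k(y)=J_{k-1}(y)$. If $\beta_k>0$, the derivative in $\beta_k$ vanishes, so $\langle r,g_k\rangle=\lambda$ and
$$|r-\lambda g_k|^2=|r|^2-\lambda^2 .$$
Using the same $\beta$ at the data point $y-\lambda g_k$ then shows that $J_k(y-\lambda g_k)\le J_k(y)-\lambda^2/2$. So in both cases
$$e^{-J_k(y)}\le e^{-J_{k-1}(y)}+\rho\,e^{-J_k(y-\lambda g_k)}. \tag{3}$$
A shift does not change an integral. Hence $S_k\le S_{k-1}+\rho S_k$, and therefore
$$S\le(1-\rho)^{-2p}.$$

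When $\lambda_n\ge\sqrt{2n\log2p}$ we have $\rho\le1/(2p)$. Then $(1-\rho)^p\ge1-p\rho\ge\frac12$, so $S\le4$. This is at most $2p$ unless $p=1$. For a single term, the criterion along that term is $z^2/2$ for $|z|\le\lambda$ and $\lambda|z|-\lambda^2/2$ otherwise, which gives $S\le1+2\rho/(\lambda\sqrt{2\pi})\le2$. We have shown the following.

*Lemma 2.1:* For any dictionary of at most $p$ terms, if $\lambda_n\ge\sqrt{2n\log 2p}$, then $S\le\min\{4,2p\}$.

To pass to the risk, try the coefficients $\hat\theta/2$ at the data point $Y-f^*/2$. The residual there is the average of $Y-\hat f$ and $\varepsilon$, so the parallelogram law gives
$$J(Y-f^*/2)\le\tfrac12J(Y)+\tfrac14|\varepsilon|^2-\tfrac18|\hat f-f^*|^2. \tag{4}$$
Both values of $J$ have finite mean, since $0\le J(y)\le|y|^2/2$. Integrating against the density of $\varepsilon$ shows that $E\exp\{\frac12|\varepsilon|^2-J(Y-f^*/2)\}=S$. By Jensen's inequality,
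$$EJ(Y-f^*/2)\ge \tfrac n2-\log S .$$
For every fixed $\theta$, the definition of $J$ gives
$$EJ(Y)\le\tfrac n2+\tfrac12|f_\theta-f^*|^2+\lambda_n\|\theta\|_1 .$$
Take expectations in (4) and insert these two bounds. The multiples of $n$ cancel, leaving
$$E|\hat f-f^*|^2\le2|f_\theta-f^*|^2+4\lambda_n\|\theta\|_1+8\log S .$$
Applying Lemma 2.1, dividing by $n$ and restoring $\sigma$ completes the proof of the following theorem.

*Theorem 2.2:* Suppose the design is fixed, the errors are independent $N(0,\sigma^2)$, the dictionary has at most $p$ terms, and $\lambda_n\ge\sqrt{2n\log2p}$. Then for every $f^*$ and every $n$, the estimator minimizing (1) satisfies
$$E\|\hat f-f^*\|_{\underline x}^2\le 2\inf_\theta\Big\{\|f_\theta-f^*\|_{\underline x}^2+2\sigma\frac{\lambda_n}{n}\|\theta\|_1\Big\}+\frac{8\sigma^2\log\min\{4,2p\}}{n}.$$
In particular, (2) holds.

COMMENT ON CODELENGTH: Lemma 2.1 also gives the description-length interpretation of the penalty. The function $(2\pi)^{-n/2}e^{-J}/S$ is a probability density, so the minimized penalized negative log-likelihood, plus at most $\log4$ nats, is an idealized Shannon codelength. The decrease of $|r|^2$ by $\lambda^2$ is the familiar gain from one step of greedy approximation (compare [8]). Here the step is applied to the data, where integration removes it.

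## III. Validity of the $\ell_1$ penalty with unknown variance

We first record the general form of the Jensen step, as in [7]. Let the data $U$ have density $p_*$, and let $p_t$ be candidate densities with the same support. Write $D_n(t)=E\log(p_*/p_t)$ for the Kullback divergence and $d_n(t)=-2\log\int\sqrt{p_*p_t}$ for the Bhattacharyya divergence. Define
$$q_t=e^{d_n(t)/2}\sqrt{p_*p_t},\qquad T=\int\sup_t\,q_t\,e^{-\mathrm{pen}(t)/2}.$$
Thus $q_t$ is a probability density. The penalty may depend on the data. For every $t$ we have the identity
$$d_n(t)=\Big[\log\frac{p_*(U)}{p_t(U)}+\mathrm{pen}(t)\Big]+2\log\frac{q_t(U)e^{-\mathrm{pen}(t)/2}}{p_*(U)} .$$
The penalized likelihood estimator $\hat t$ minimizes the bracket. At $t=\hat t$ the last term has mean at most $2\log T$, by Jensen's inequality. Hence
$$E\,d_n(\hat t)\le\inf_t\{D_n(t)+E\,\mathrm{pen}(t)\}+2\log T. \tag{5}$$
The covering condition of [3] bounds the integrand of $T$ by a countable mixture of densities of total weight at most one. It gives $T\le1$, so (5) includes their Theorem 1.3.

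Now let the errors have variance $\sigma_*^2$. Take $t=(\theta,\sigma)$, and let $p_t$ be the $N(f_\theta,\sigma^2I)$ density. Theorem 3.2 of [3] uses
$$\mathrm{pen}(\theta,\sigma)=\frac{\|Y-f_\theta\|_{\underline x}^2}{2\sigma^2}+\frac{\lambda_n}{\sigma}\|\theta\|_1+2\log\sigma^2, \tag{6}$$
with $\lambda_n\ge(2+\frac1n)\sqrt{n\log2p}$. With its random term read in expectation, it asserts (5) with $4pn$ in place of $T$.

That assertion cannot hold over all $\sigma>0$. For $f^*=0$, the choice $\theta=0$, $\sigma=\sigma_*$ makes the bound $\frac12+2\log\sigma_*^2+2\log4pn$, which is negative for small $\sigma_*$. The code for the variance in [3] presupposes $\sigma\ge1$. We impose this restriction on the candidates and, as there, round the variance down to a geometric grid.

Put $a=1+1/n$. Up to a constant not depending on $(\theta,\sigma)$,
$$\log p_{\theta,\sigma}(y)+d_n(\theta,\sigma)=-\frac{|y-f_\theta|^2}{2\sigma^2}+\frac{|f_\theta-f^*|^2}{2(\sigma^2+\sigma_*^2)}+n\log\Big(1+\frac{\sigma_*^2}{\sigma^2}\Big).$$
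The last two terms are nonincreasing in $\sigma$. Subtracting the first term of (6) multiplies the first term here by $a$. So if $s^2=a^k\le\sigma^2<a^{k+1}$, with $k\ge0$ an integer, then
$$q_{\theta,\sigma}\,e^{-\mathrm{pen}(\theta,\sigma)/2}\le a^{-k}\,q_{\theta,s}\exp\Big\{-\frac{\lambda_n\|\theta\|_1}{2s\sqrt a}\Big\}. \tag{7}$$

The density $q_{\theta,s}$ is normal with mean $wf_\theta+(1-w)f^*$ and covariance $v^2I$, where $w=\sigma_*^2/(s^2+\sigma_*^2)$ and $v^2=2ws^2$. Substitute $y'=(y-(1-w)f^*)/v$ and $\theta'=w\theta/v$. The supremum over $\theta$ of the right side of (7) then has integral $a^{-k}S$, where $S$ is formed with the multiplier
$$\frac{\lambda_n}{\sqrt{2aw}}\ge\sqrt{2n\log2p}.$$
This inequality uses $w\le1$ and $2+1/n\ge2\sqrt a$. Lemma 2.1 now gives
$$T\le2p\sum_{k\ge0}a^{-k}=2p(n+1)\le4pn,$$
and (5) yields the bound with the constants of [3].

*Theorem 3.1:* Suppose the design is fixed, the errors are independent $N(0,\sigma_*^2)$ with any $\sigma_*>0$, the dictionary has at most $p$ terms, and $\lambda_n\ge(2+\frac1n)\sqrt{n\log2p}$. Let $(\hat\theta,\hat\sigma)$ minimize $\log1/p_{\theta,\sigma}(Y)$ plus the penalty (6), over all $\theta$ and $\sigma\ge1$. Then
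$$E\,d_n(\hat\theta,\hat\sigma)\le\inf_{\theta,\ \sigma\ge1}\{D_n(\theta,\sigma)+E\,\mathrm{pen}(\theta,\sigma)\}+2\log(4pn).$$

## IV. Validity of the $\ell_1$ penalty for log-densities

When the data cannot be shifted, we shift the model. Let $p_0$ be a probability density, and let $p_f=p_0e^f/c_f$ whenever the normalizing constant $c_f$ is finite. The data $\underline X=(X_1,\dots,X_n)$ are i.i.d. from $p_{f^*}$, and $p_f(\underline x)$ denotes the joint density. The dictionary now has at most $p$ bounded terms, and $\|\theta\|_1=\sum_h|\theta_h|\,\|h\|_\infty$. Assume $\lambda_n\ge\sqrt{2n\log2p}$.

List the functions $\pm h/\|h\|_\infty$, for nonzero $h$, as $g_1,\dots,g_m$. For a fixed $B<\infty$ define
$$M_k(f,\underline x)=\max_{\beta\in[0,B]^k}p_{f+\sum\beta_jg_j}(\underline x)\,e^{-\lambda_n\sum\beta_j},\qquad S_k=\sup_{f:\,c_f<\infty}\int M_k(f,\cdot).$$
Then $S_0=1$. Also $S_k\le e^{2nkB}<\infty$, since $p_{f+g}(\underline x)\le e^{2n\|g\|_\infty}p_f(\underline x)$.

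Take a maximizer $\beta$. If $\beta_k=0$, then $M_k(f,\underline x)=M_{k-1}(f,\underline x)$. Otherwise, consider
$$\ell(u)=\log p_{f+\sum\beta_jg_j+ug_k}(\underline x).$$
Lowering $\beta_k$ cannot improve the maximum, so $\ell'(0)\ge\lambda_n$. Moreover $\ell''\ge-n$, because $-\ell''/n$ is a variance of $g_k$ and $|g_k|\le1$. With $\delta=\lambda_n/n$ it follows that $\ell(\delta)\ge\ell(0)+\lambda_n^2/(2n)$. Thus, with $\rho=e^{-\lambda_n^2/(2n)}\le1/(2p)$,
$$M_k(f,\underline x)\le M_{k-1}(f,\underline x)+\rho\,M_k(f+\delta g_k,\underline x).$$
Integrating and taking the supremum over $f$ gives $S_k\le S_{k-1}+\rho S_k$, so $S_m\le4$ as before. Letting $B\to\infty$, monotone convergence gives
$$\int\sup_\theta\,p_{f+f_\theta}(\underline x)\,e^{-\lambda_n\|\theta\|_1}\le4\qquad\text{whenever }c_f<\infty. \tag{8}$$

For the penalty $\lambda_n\|\theta\|_1$ we have $q_\theta=p_{f^*/2+f_{\theta/2}}$ and $\mathrm{pen}(\theta)/2=\lambda_n\|\theta/2\|_1$. Since $c_{f^*/2}\le\sqrt{c_{f^*}}$, we may take $f=f^*/2$ in (8), which gives $T\le4$. Write $D$ and $d$ for the divergences of a single observation, so that $D_n=nD$ and $d_n=nd$. Then (5) gives our last result.

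*Theorem 4.1:* Suppose the data are i.i.d. from $p_{f^*}$, the dictionary has at most $p$ bounded terms, and $\lambda_n\ge\sqrt{2n\log2p}$. Any estimator $\hat\theta$ minimizing $\log1/p_{f_\theta}(\underline X)+\lambda_n\|\theta\|_1$ satisfies
$$E\,d(f^*,f_{\hat\theta})\le\inf_\theta\Big\{D(f^*,f_\theta)+\frac{\lambda_n}{n}\|\theta\|_1\Big\}+\frac{4\log2}{n}.$$

This is Theorem 2.1 of [3], with the remainder $(4\log2p)/n$ reduced to $(4\log2)/n$.
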